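\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mF}{\mathcal F}
\newcommand{\mS}{\mathcal S}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\textnormal{\textsc{Gap}}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\hat}{\widehat}

\title{Exact Minimax Regret for Per-State Learning\\ from Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
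\maketitle

\begin{abstract}
Algorithms for Markov Games with independent function approximation run a no-regret learner at every state, and they need all of these learners to succeed together. \citet{dai} certify this with martingale inequalities applied state by state, so their guarantee depends on the number of states. This paper asks whether it is enough for the loss estimator to be accurate \emph{on every time interval}. We determine the minimax regret under this hypothesis. With $K$ rounds, $A$ actions, and adversarial errors of size at most $\omega(t)$ on intervals of length $t$, it is
\[
\Theta\Big(\sqrt{K\log A}\,\Big(1+\int_1^{K/\log_2 A}\omega(t)\,t^{-3/2}\,dt\Big)\Big)
\]
for every positive concave $\omega(t)\le t$ and all $2\le A\le 2^K$. Ordinary $\sqrt t$ confidence intervals can therefore replace unbiased estimators, and the price is exactly one logarithm. The algorithm is a deterministic \emph{long-memory} version of exponential weights. Under linear function approximation, it has $\Otil(\sqrt K)$ regret at all states simultaneously against arbitrary opponents, with no dependence on the number of states and logarithmic dependence on $A$. In the same model, plain exponential weights suffers $\Omega(K^{2/3})$ at its worst state for every learning rate.
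\end{abstract}

\section{Introduction}

In Multi-Agent Reinforcement Learning, the joint action space grows exponentially with the number of agents. \citet{cui} and \citet{wang} avoided this growth on large state spaces by letting each agent fit a linear model of its own Q-function. Their algorithms, and the refinement by \citet{dai}, build an equilibrium one layer at a time. Within a layer, each agent runs a no-regret learner at every state for $K$ rounds, and all of these learners share one loss estimator.

The regret must be small \emph{per state}, because a deviating agent can change which states are visited. Write $S$ and $A$ for the numbers of states and actions. Each published way of meeting this requirement has a cost. \citet{cui} freeze the policies over long blocks, which gives regret $K^{3/4}$. \citet{wang} get $\sqrt K$ with polynomial dependence on $A$. \citet{dai} get $\sqrt K$ without that dependence but pay for $\log S$, which is infinite on a continuous state space.

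The obstacle is the sum over rounds of the inner products between the learner's policy at $s$ and the estimation error. This sum is a different martingale at each state, even though the error itself has only $d$ dimensions. By contrast, one event controls the estimator at all states: on every interval $I$ of rounds, the total loss is estimated to within order $\sqrt{|I|}$. This leads to our question.
\begin{center}
\emph{Is accuracy on time intervals enough for no-regret learning, and at what rate?}
\end{center}
We answer it up to a universal constant, for every accuracy profile (Theorem~\ref{thm:main}). The answer yields a per-state guarantee with none of the three costs above (Theorem~\ref{thm:states}). We also show that a better analysis of plain exponential weights could not have given this guarantee (Theorem~\ref{thm:ew}).

\subsection{Key Insights and Technical Overview}

An error sequence with small interval sums can hurt a learner only if the learner's policy moves. We design a learner that earns negative regret whenever its policy moves, on whatever time scale this happens.
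\begin{enumerate}
\item Exponential weights anchors each iterate to the previous one. Our algorithm also anchors it to the iterates $2,4,8,\dots$ rounds earlier. Its regret bound then has a negative KL term at every dyadic lag. We arrange the estimation error as a sum of differences at the same lags, so that the negative terms absorb it one scale at a time. No probability is used.
\item Every scale must be paid for. Our adversary gives the first half of each dyadic block a small drift toward the sign of its second half. The drift is hidden inside the permitted error until it is too late to use. The advantages this gives to the best action add up linearly over the scales.
\item With many states, the worst state can select the noise. We steer exponential weights through a sequence of actions, and the state specifies the sign with which the noise affects each action. Some state then makes every sign unfavorable.
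\end{enumerate}

\subsection{Related Work}

\paragraph{Markov Games with Independent Function Approximation.}
The per-state no-regret condition was formulated by \citet{wang}. \citet{dai} relaxed it to allow a data-dependent certificate $\Gap(s)$, which they built from magnitude-reduced estimators, action-dependent bonuses and adaptive Freedman inequalities. With a simulator, \citet{fan} obtain $\epsilon^{-2}$ sample complexity with a factor $\min\{\log S,dA\}$, and they ask for bounds that are free of $S$ and retain good dependence on $A$ and $\epsilon$. For robust games on infinite state spaces, the recent bounds of \citet{gai} have either an $\epsilon^{-4}$ rate or polynomial dependence on $A$. We study the online problem inside such algorithms, and do not treat their outer exploration loops.

\paragraph{Online Learning with Inexact Feedback.}
Earlier work considers random noise that can be debiased \citep{resler}, and adversarial errors measured by their total magnitude \citep{cheng,amir}. Our errors may be biased, and their total magnitude may be linear in $K$. Feedback delayed by $D$ rounds gives errors of at most $\min\{t,D\}$ on intervals of length $t$, so our upper bound contains the $\sqrt{DK\log A}$ rate of \citet{weinberger}.

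\paragraph{Origins of the Techniques.}
\citet{bousquet} mix past posteriors arithmetically in order to track experts, whereas our mixture is geometric. Cancellation by negative Bregman terms at lag one is standard in optimistic learning \citep{rakhlin,syrgkanis}. The positivity that we use at longer lags is an instance of the idea behind the multipliers of \citet{zames}. Our surrogate loss uses the causal redundant Haar transform \citep{renaud}, and our bonus follows \citet{luo} and \citet{dai}. The process in the minimax lower bound is, up to details, the time reversal of a fractal random walk of \citet{panigrahy}, who used it to combine low predictability with deviation of order $\sqrt K\log K$. The regression argument in Appendix~\ref{app:ls} is standard, and its confidence width is the one used by \citet{agarwal}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $A\ge2$, logarithms without a base are natural, and squares and absolute values of vectors are coordinatewise. The notation $\Otil$ hides logarithms of $K$, $A$, $d$ and $1/\delta$. It never hides $S$.

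\paragraph{Learning from Interval Estimates.}
An \emph{instance} consists of losses $\ell_1,\dots,\ell_K\in[0,1]^A$ and, for each interval $I\subseteq[K]$, an estimate $\hat L_I\in\R^A$ of $L_I=\sum_{k\in I}\ell_k$. In round $k$, the learner chooses $\pi_k\in\triangle([A])$ and then sees $\hat L_I$ for the intervals that end at $k$. It never sees the losses. Its regret is
\[
\Reg=\sum_{k=1}^K\ip{\pi_k,\ell_k}-\min_a L_{[K]}(a).
\]
A \emph{modulus} is a nondecreasing function $\omega\colon[1,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing and $\omega(1)\le1$. Every positive concave function on $(0,\infty)$ with $\omega(t)\le t$ restricts to a modulus. An instance is \emph{$\omega$-accurate} if $\|\hat L_I-L_I\|_\infty\le\omega(|I|)$ for all $I$. The estimates need not be consistent with one another.

\paragraph{The Per-State Problem.}
Fix an agent $i$ and a layer, with state set $\mS$, in a Markov Game of horizon $H$. Given a next-layer value function $\overline V$, the opponents' policy in round $k$ induces the normalized loss
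\[
Q_k(s,a)=H^{-1}\,\E_{a^{-i}\sim\pi_k^{-i}(\cdot\mid s)}\big[(\ell^i+\mathbb P\overline V)(s,a,a^{-i})\big]\in[0,1].
\]
Data are collected with a fixed roll-in policy, whose state-action distribution we denote by $\mu$. We use only the following properties.

\begin{assumption}\label{ass}
A convex class $\mF$ of functions $\mS\times[A]\to[0,1]$ is known. The learner first draws a list $Z$ of $K$ independent points from $\mu$. In round $k$, a function $Q_k\in\mF$ is chosen arbitrarily given the past. The learner chooses a policy $\pi_k$, and then observes a fresh point $x_k\sim\mu$ and a response $Y_k\in[0,1]$ with conditional mean $Q_k(x_k)$.
\end{assumption}

Let $\Reg(s)$ be the regret of the sequence $\pi_k(\cdot\mid s)$ on the losses $Q_k(s,\cdot)$. The per-state condition of \citet[Theorem 3.2]{dai} asks for a computable function $\Gap$ such that, with high probability, $H\,\Reg(s)\le K\,\Gap(s)$ for all $s$. Their \emph{linear case} is
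\[
\mF=\{\phi^\top\theta:\ \|\theta\|_2\le\sqrt d,\ 0\le\phi^\top\theta\le1\},
\]
where the features $\phi(s,a)\in\R^d$ are known and have norm at most one.

\section{Long-Memory Exponential Weights}

Algorithm~\ref{alg} combines the estimates for windows of dyadic length into a surrogate loss $y_k$. It then accumulates the surrogates with the recursion \eqref{eq:update}. If all the weights $w_j$ were zero, this recursion would be ordinary exponential weights.

\begin{algorithm}[t]
\caption{Long-Memory Exponential Weights}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Rate $\eta>0$, depth $n\ge0$, bonus $b\in\R^A$, and $\lambda_0,\dots,\lambda_{n-1}>0$ with $\sum_j\lambda_j2^{-j}\le4$.
\STATE Set $w_j=\lambda_j2^{-j}/8$ and $\bar w=\sum_{j<n}w_j\le\frac12$. For $k\le0$, set $z_k=0$ and $f_{j,k}=0$.
\FOR{$k=1,\dots,K$}
\STATE Play $\pi_k=p_{k-1}$, where $p_{k-1}(a)\propto\exp(-\eta z_{k-1}(a))$.
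\STATE For $0\le j\le n$, set $f_{j,k}=2^{-j}\hat L_I$ with $I=(k-2^j,k]\cap[K]$.
\STATE Form the surrogate loss and update the scores:
\begin{align}
y_k&=f_{n,k}+\tfrac12\textstyle\sum_{j<n}(f_{j,k}-f_{j,k-2^j}),\label{eq:surrogate}\\
z_k&=(1-\bar w)z_{k-1}+\textstyle\sum_{j<n}w_jz_{k-2^j}+y_k-b.\label{eq:update}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\omega$ be a modulus, and suppose that $r=\lfloor\log_2A\rfloor\le K$. Put
\[
n=\lfloor\log_2(K/r)\rfloor,\qquad \sigma_j=\frac{\omega(2^j)}{2^{j/2}},\qquad R=\sqrt{Kr}\,\Big(1+\sum_{j=0}^n\sigma_j\Big).
\]
\begin{enumerate}
\item With $\lambda_j=\sigma_j$, $\eta=\sqrt{r/K}$ and $b=0$, Algorithm~\ref{alg} has $\Reg\le3R$ on every $\omega$-accurate instance.
\item There is a finitely supported distribution over $\omega$-accurate instances under which every learner, randomized or not, has $\E[\Reg]\ge cR$. Here $c>0$ is a universal constant.
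\end{enumerate}
\end{theorem}

A modulus varies by at most a factor of two on $[2^j,2^{j+1}]$, so $R$ has the order of the integral formula in the abstract. For fixed $A$, regret $O(\sqrt K)$ is possible if and only if $\int_1^\infty\omega(t)t^{-3/2}dt<\infty$. For powers, the statistical exponent $1/2$ is the critical one:
\begin{center}
\begin{tabular}{lccc}
\toprule
$\omega(t)=t^\gamma$ & $0\le\gamma<1/2$ & $\gamma=1/2$ & $1/2<\gamma\le1$\\
\midrule
Minimax regret & $\sqrt{Kr}$ & $\sqrt{Kr}\,\log(2K/r)$ & $K^\gamma r^{1-\gamma}$\\
\bottomrule
\end{tabular}
\end{center}

Adversarial errors may look like a pessimistic model. When there are many states, however, independent and unbiased errors can be just as harmful.

\begin{corollary}[Unbiasedness Does Not Help at the Worst State]\label{cor:many}
In the setting of Theorem~\ref{thm:main}, there is a random family of $\omega$-accurate instances, indexed by a finite set of states, with the following properties. The errors $\hat L_I-L_I$ have mean zero, are independent across states and intervals, and are independent of the losses. Every learner has $\E[\max_s\Reg(s)]\ge cR/2$, even if it sees the estimates at all states.
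\end{corollary}

\section{A Certificate for All States at Once}

\subsection{Action-Dependent Confidence Widths}

A useful feature of the certificate of \citet{dai} is that it charges only for uncertainty about the actions the learner plays. A bonus gives Algorithm~\ref{alg} the same feature. Write $\bar\pi=\frac1K\sum_k\pi_k$.

\begin{theorem}[Deterministic Certificate]\label{thm:cert}
Let $K\ge2$. Suppose that $|\hat L_I(a)-L_I(a)|\le\sigma(a)\sqrt{|I|}$ for all $I$ and $a$, where $\sigma$ is known. Run Algorithm~\ref{alg} with $n=\lfloor\log_2K\rfloor$, $\lambda_j=1$, $b=3\sigma/\sqrt K$ and any $\eta>0$. Then
\begin{equation}\label{eq:cert}
\Reg\le1+\Big(1+\frac n4\Big)\frac{\log A}{\eta}+\frac{\eta K}{4}+\E_{a\sim\bar\pi}\Big[5\sqrt K\,\sigma(a)+2\eta nK\sigma(a)^2\Big].
\end{equation}
\end{theorem}

\subsection{Main Guarantee for the Per-State Problem}

Under Assumption~\ref{ass}, we estimate by least squares. Let $\hat f_I$ minimize $\sum_{k\in I}(f(x_k)-Y_k)^2$ over $\mF$ (we assume a minimizer exists), and give state $s$ the estimate $\hat L_I=|I|\hat f_I(s,\cdot)$. Let $N$ be the size of a $1/K$-net of $\mF$ in the supremum norm, chosen inside $\mF$. Define
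\[
\beta=\log\frac{2K^2N^2}{\delta},\qquad D(x)^2=\sup_{f,g\in\mF}\frac{(f(x)-g(x))^2}{1+\sum_{x'\in Z}(f(x')-g(x'))^2}.
\]

\begin{theorem}[Simultaneous Per-State Regret]\label{thm:states}
Let Assumption~\ref{ass} hold, with $K\ge2$ and $\delta\in(0,1)$. Given $Z$, choose any function $\sigma\ge17\sqrt{\beta K}\,D$. At each state $s$, run Algorithm~\ref{alg} as in Theorem~\ref{thm:cert} with widths $\sigma(s,\cdot)$. With probability at least $1-\delta$, inequality \eqref{eq:cert} holds at every state.

In the linear case, let $\hat\Sigma=\frac1K\sum_{x\in Z}\phi(x)\phi(x)^\top+\frac{1}{4dK}\mathrm{Id}$. One may take $\sigma=17\sqrt\beta\,\|\phi\|_{\hat\Sigma^{-1}}$ and $\eta=\sqrt{\log A/(\beta dK)}$. The per-state condition then holds with
\begin{equation}\label{eq:gap}
\Gap(s)=\Otil\Big(\frac{H}{\sqrt K}\Big(d+\E_{a\sim\bar\pi(\cdot\mid s)}\|\phi(s,a)\|_{\hat\Sigma^{-1}}^2\Big)\Big).
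\end{equation}
\end{theorem}

The state space is arbitrary here. The learner solves $O(K\log K)$ regression problems in total, and it can compute its policy at any state from their solutions.

For comparison, the bound on $\E[\Gap]$ in \citet[Theorem C.2]{dai} contains $dH/\sqrt K$ times the expected squared feature norm, taken with a larger regularizer. When these norms have their typical size $d$, that bound is $\Otil(d^2H/\sqrt K)$ apart from its dependence on $S$, whereas \eqref{eq:gap} is $\Otil(dH/\sqrt K)$. As in their work, an application to self-play requires linearity for the policies that the algorithm produces.

\subsection{Plain Exponential Weights Fails}

Suppose that $\Sigma=\E_\mu[\phi\phi^\top]$ is known. \emph{Plain exponential weights} uses the unbiased estimator $\hat\theta_k=\Sigma^{-1}\phi(x_k)Y_k$ and plays $\pi_k(a\mid s)\propto\exp(-\eta\,\phi(s,a)^\top\sum_{k'<k}\hat\theta_{k'})$. In the next theorem, losses and responses lie in $[-1,1]$ for convenience.

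\begin{theorem}[Worst-State Lower Bound]\label{thm:ew}
For all large $K$ and every $\eta>0$, there is a linear instance on which plain exponential weights has
\[
\E\big[\max_s\Reg(s)\big]=\Omega(K^{2/3}).
\]
The instance has $d=O(\log K)$, $A\le K$, $\|\phi\|_2\le\sqrt2$ and $\Sigma=\mathrm{Id}/d$. Its losses $Q_k=\phi^\top\theta_k$ are fixed in advance, with $\|\theta_k\|_2\le1$. If $\eta\ge K^{-2/3}$, the same expectation is $\Omega(\sqrt{K\log S})$. If $\eta\ge K^{-1/2}$, it is $\widetilde\Omega(K^{3/4})$.
\end{theorem}

Thus the dependence on $\log S$ is real for this algorithm. The theorem does not cover the version of \citet{dai} with bonuses and magnitude reduction, and we do not claim that its loss sequence arises in self-play.

\section{Analysis Outline}\label{sec:outline}

\subsection{Writing the Error as a Sum of Differences}

Define $g_{j,k}$ like $f_{j,k}$, with $L_I$ in place of $\hat L_I$, and put $e_{j,k}=f_{j,k}-g_{j,k}$. Then $g_{0,k}=\ell_k$ and $g_{j,k}-g_{j+1,k}=\frac12(g_{j,k}-g_{j,k-2^j})$. Summing over $j<n$ shows that \eqref{eq:surrogate} returns $\ell_k$ when the estimates are exact. Hence
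\[
y_k-\ell_k=e_{n,k}+\tfrac12\sum_{j<n}(e_{j,k}-e_{j,k-2^j}).
\]
For a comparator $u\in\triangle([A])$ and any $T\le K$, it follows that
\begin{align}
\sum_{k\le T}\ip{\pi_k-u,\ell_k}
={}&\underbrace{\sum_{k\le T}\ip{p_k-u,y_k-b}}_{\textsc{Reg-Term}}
+\underbrace{\sum_{k\le T}\ip{p_{k-1}-p_k,\ell_k}}_{\textsc{Stability}}
+\underbrace{\sum_{k\le T}\ip{p_k-u,b-e_{n,k}}}_{\textsc{Bonus}}\nonumber\\
&+\sum_{j<n}\underbrace{\frac12\sum_{k\le T}\ip{u-p_k,e_{j,k}-e_{j,k-2^j}}}_{\textsc{Bias}_j}.\label{eq:decomp}
\end{align}

\subsection{Cancelling Each Bias Using the Anchor at Its Lag}

Summation by parts turns $\textsc{Bias}_j$ into a sum of terms $\frac12\ip{p_{k+2^j}-p_k,e_{j,k}}$, plus a boundary term. The anchor at lag $2^j$ supplies the negative term $-(w_j/\eta)\KL(p_{k+2^j}\|p_k)$. Cancelling one against the other leaves $O(\eta K\sigma_j^2/\lambda_j)$.

The anchor also has a cost, because it refers to the initial distribution for $2^j$ rounds. This cost is $O(\lambda_j\log A/\eta)$. With $\lambda_j=\sigma_j$, both quantities are $O(\sigma_j\sqrt{K\log A})$. Appendix~\ref{app:upper} gives the details.

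\subsection{Why the Scales Add Up}

Suppose that the signed loss of a block of length $2^j$ has standard deviation $\rho_j2^{j/2}$. An independent perturbation of size $\sigma_j2^{j/2}$ would raise $\rho_j^2$ by only about $\sigma_j^2$. A perturbation aligned with the sign of the next block raises it by about $\sigma_j\rho_j$. Thus $\rho_j$ itself grows by about $\sigma_j$ at each level. Appendix~\ref{app:lower} carries this out.

\section{Conclusion}

Accuracy on time intervals is enough for no-regret learning, and Theorem~\ref{thm:main} gives the exact rate. Since the guarantee is deterministic, one regression event certifies all states at once. One question remains open. Our $\log K$ lower bound concerns learners that receive only interval estimates. We do not know whether a learner that uses the raw samples in the linear case can attain worst-state regret $O(\sqrt K)$ in fixed dimension, uniformly in $S$ and $A$.

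\appendix

\section{Analysis of Long-Memory Exponential Weights}\label{app:upper}

Both upper bounds follow from one inequality.

\begin{theorem}[Pathwise Regret Bound]\label{thm:path}
Suppose that $|e_{j,k}(a)|\le\sigma_j(a)2^{-j/2}$ for all $0\le j\le n$ and all $k,a$. Let $\Lambda=\sum_{j<n}\lambda_j$. For every $T\le K$ and every action $a$,
\begin{align*}
\sum_{k\le T}\big(\ip{\pi_k,\ell_k}-\ell_k(a)\big)\le{}&\Big(1+\frac\Lambda4\Big)\frac{\log A}\eta+\frac{\eta T}4
+\sum_{k\le T}\Big\langle p_k,\ b+2^{-n/2}\sigma_n+2\eta\sum_{j<n}\frac{\sigma_j^2}{\lambda_j}\Big\rangle\\
&+T2^{-n/2}\sigma_n(a)+\frac12\sum_{j<n}2^{j/2}\sigma_j(a)-Tb(a).
\end{align*}
\end{theorem}

Let $u$ be the point mass at $a$. We bound the terms of \eqref{eq:decomp} in turn. Recall that $p_k$ is uniform for $k\le0$, and write $M_j=\sum_{k=1}^T\KL(p_k\|p_{k-2^j})$.

\subsection{Bounding \textsc{Reg-Term} and \textsc{Stability} via the Three-Point Identity}

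\begin{lemma}\label{lem:reg}
$\displaystyle\textnormal{\textsc{Reg-Term}}+\textnormal{\textsc{Stability}}\le\Big(1+\frac\Lambda8\Big)\frac{\log A}{\eta}+\frac{\eta T}4-\sum_{j<n}\frac{w_j}{\eta}M_j$.
\end{lemma}
\begin{proof}
The vector $\log p_k+\eta z_k$ has equal coordinates. So, for each lag $\tau\ge1$,
\begin{equation}\label{eq:three}
\eta\ip{p_k-u,z_k-z_{k-\tau}}=\KL(u\|p_{k-\tau})-\KL(u\|p_k)-\KL(p_k\|p_{k-\tau}).
\end{equation}
When we sum over $k\le T$, the first two terms on the right telescope to at most $\tau\log A$. By \eqref{eq:update},
\[
y_k-b=(1-\bar w)(z_k-z_{k-1})+\sum_{j<n}w_j(z_k-z_{k-2^j}).
\]
Average \eqref{eq:three} with these weights. Since $\sum_jw_j2^j=\Lambda/8$ and $1-\bar w\ge\frac12$,
\[
\eta\cdot\textsc{Reg-Term}\le(1+\Lambda/8)\log A-\tfrac12M_0-\sum_{j<n}w_jM_j.
\]
Because $\ell_k\in[0,1]^A$, Pinsker's inequality gives
\[
\ip{p_{k-1}-p_k,\ell_k}\le\sqrt{\KL(p_k\|p_{k-1})/2}\le\frac{\KL(p_k\|p_{k-1})}{2\eta}+\frac\eta4.
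\]
Hence $\textsc{Stability}\le M_0/(2\eta)+\eta T/4$. Adding the two bounds proves the lemma.
\end{proof}

\subsection{Bounding the Biases via Summation by Parts}

\begin{lemma}\label{lem:bias}
For each $j<n$,
\[
\textnormal{\textsc{Bias}}_j\le\frac{w_j}{\eta}M_j+\frac{2\eta}{\lambda_j}\sum_{k\le T}\ip{p_k,\sigma_j^2}+\frac{\lambda_j}{16\eta}+\frac12\,2^{j/2}\sigma_j(a).
\]
\end{lemma}
\begin{proof}
Let $\tau=2^j$. Since $e_{j,k}=0$ for $k\le0$,
\[
\textsc{Bias}_j=\frac12\sum_{1\le k\le T-\tau}\ip{p_{k+\tau}-p_k,e_{j,k}}+\frac12\sum_{\max\{0,T-\tau\}<k\le T}\ip{u-p_k,e_{j,k}}.
\]
For the first sum, apply Lemma~\ref{lem:hell} with $v=e_{j,k}/2$ and $\alpha=\eta/w_j=8\eta\tau/\lambda_j$:
\[
\tfrac12\ip{p_{k+\tau}-p_k,e_{j,k}}\le\frac{w_j}\eta\KL(p_{k+\tau}\|p_k)+\frac{\eta}{\lambda_j}\ip{p_k+p_{k+\tau},\sigma_j^2}.
\]
The second sum has at most $\tau$ terms. By the AM--GM inequality, each satisfies
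\[
\tfrac12\ip{u-p_k,e_{j,k}}\le\frac{\sigma_j(a)+\ip{p_k,\sigma_j}}{2\sqrt\tau}\le\frac{\sigma_j(a)}{2\sqrt\tau}+\frac\eta{\lambda_j}\ip{p_k,\sigma_j^2}+\frac{\lambda_j}{16\eta\tau}.
\]
Each $\ip{p_k,\sigma_j^2}$ occurs at most twice in these bounds, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
The bound on $e_{n,k}$ gives
\[
\textsc{Bonus}\le\sum_{k\le T}\ip{p_k,b+2^{-n/2}\sigma_n}+T2^{-n/2}\sigma_n(a)-Tb(a).
\]
Insert this and Lemmas~\ref{lem:reg} and~\ref{lem:bias} into \eqref{eq:decomp}. The terms $M_j$ cancel. Finally, $\Lambda/16\le(\Lambda/8)\log A$ because $A\ge2$.
\end{proof}

\subsection{Tuning the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Since $\omega(t)\le t$, we have $\sum_j\sigma_j2^{-j}\le\sum_j2^{-j/2}<4$, so the parameters are admissible. Since $\omega$ is nondecreasing, $|e_{j,k}(a)|\le2^{-j}\omega(2^j)=\sigma_j2^{-j/2}$. Apply Theorem~\ref{thm:path} with $T=K$, using $\log A\le2r$ and $K/(2r)<2^n\le K/r$:
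\[
\Reg\le\sqrt{Kr}\Big(2+\frac\Lambda2+\frac14+2\Lambda+2\sqrt2\,\sigma_n+\frac\Lambda2\Big)\le3R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Apply Theorem~\ref{thm:path} with $\sigma_j=\sigma$ and $T=K-1$. We have $2^{-n/2}\le\sqrt{2/K}$ and
\[
\frac12\sum_{j<n}2^{j/2}\le\frac{\sqrt K-1}{2(\sqrt2-1)}\le\frac{1.21\,T}{\sqrt K}.
\]
So $b=3\sigma/\sqrt K$ makes the second line of that bound nonpositive. Moreover, $b+2^{-n/2}\sigma\le5\sigma/\sqrt K$ and $\sum_{k\le T}p_k=\sum_{k=2}^K\pi_k\le K\bar\pi$ coordinatewise. Round $K$ adds at most one to the regret.
\end{proof}

\section{Proof of the Minimax Lower Bound}\label{app:lower}

We use the notation of Theorem~\ref{thm:main}.

\subsection{Selecting the Scales}

For a general modulus, adding drift at every scale could exceed the permitted error. We first select a subset of the scales.

\begin{lemma}\label{lem:peaks}
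There is a set $P\subseteq\{0,\dots,n-1\}$ such that
\[
\sum_{j<n}\sigma_j\le12\sum_{j\in P}\sigma_j\qquad\text{and}\qquad\sum_{j\in P}\omega(2^j)\min\{1,t2^{-j}\}\le13\,\omega(t)\quad\text{for all }t\ge1.
\]
\end{lemma}
\begin{proof}
Let $P$ consist of the $j$ with $\sigma_j\ge\sigma_i2^{-|i-j|/4}$ for all $0\le i<n$. Given $i$, choose $j$ to maximize $\sigma_j2^{-|i-j|/4}$. The triangle inequality shows that $j\in P$, and maximality gives $\sigma_i\le\sigma_j2^{-|i-j|/4}$. Since $\sum_{l\in\mathbb Z}2^{-|l|/4}<12$, the first claim follows.

For the second claim, let $j_+$ be the smallest $j\in P$ with $2^j\ge t$, if there is one. For $j\ge j_+$, we have $\sigma_j\le\sigma_{j_+}2^{(j-j_+)/4}$. Therefore
\[
t2^{-j}\omega(2^j)\le2^{-(j-j_+)/4}\,t2^{-j_+}\omega(2^{j_+})\le2^{-(j-j_+)/4}\omega(t).
\]
Similarly, let $j_-$ be the largest $j\in P$ with $2^j<t$, if there is one. For $j\le j_-$,
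\[
\omega(2^j)\le2^{-(j_--j)/4}\omega(2^{j_-})\le2^{-(j_--j)/4}\omega(t).
\]
Each of the two geometric series sums to less than $6.5$.
\end{proof}

Define the drifts $\Delta_j=\omega(2^j)/(52\cdot2^j)$ for $j\in P$, and $\Delta_j=0$ otherwise.

\subsection{Constructing the Instance}

Split the first $r2^n$ rounds into $r$ \emph{segments} of length $2^n$. A \emph{block of level $j\le n$} is an aligned dyadic interval of length $2^j$ inside a segment. Draw independent uniform signs $\varepsilon_k$, one for each round.

We define a number $W_I$ and a sign $\chi_I$ for each block $I$. The sign $\chi_I$ is that of $W_I$, with $\chi_I=\varepsilon_{\min I}$ when $W_I=0$. At level zero, $W_{\{k\}}=\varepsilon_k/4$. If $I$ has left half $I'$ and right half $I''$, both of level $j$, then
\begin{equation}\label{eq:W}
W_I=W_{I'}+W_{I''}+2^j\Delta_j\chi_{I''}.
\end{equation}
Both $W_I$ and $\chi_I$ are odd functions of $(\varepsilon_k)_{k\in I}$.

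If the level-$j$ block containing $k$ is a left half, let $\chi_{j,k}$ be the sign of the corresponding right half. Otherwise let $\chi_{j,k}=0$. Put
\[
\zeta_k=\frac{\varepsilon_k}4+\sum_{j<n}\Delta_j\chi_{j,k}.
\]
Lemma~\ref{lem:peaks} with $t=1$ gives $|\zeta_k|\le\frac12$. Unrolling \eqref{eq:W} shows that, for a block $I$ of level $l$,
\begin{equation}\label{eq:blockerr}
\sum_{k\in I}\zeta_k-W_I=\sum_{k\in I}\ \sum_{l\le j<n}\Delta_j\chi_{j,k}.
\end{equation}

Label $2^r$ of the actions by the vectors $a\in\{\pm1\}^r$, and let any further actions duplicate one of these. Set $\ell_k(a)=\frac12+a_i\zeta_k$ in segment $i$, and $\ell_k(a)=\frac12$ after the last segment. For an interval $J$, partition $J\cap[r2^n]$ into maximal blocks $I$ and set
\[
\hat L_J(a)=\frac{|J|}2+\sum_Ia_{i(I)}W_I,
\]
where $i(I)$ is the segment containing $I$.

This partition has at most two blocks of each level below $n$. So, for $j<n$, its blocks of level at most $j$ have total length at most $\min\{|J|,2^{j+2}\}$. By \eqref{eq:blockerr} and Lemma~\ref{lem:peaks},
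\[
\|\hat L_J-L_J\|_\infty\le\sum_{j<n}\Delta_j\min\{|J|,2^{j+2}\}\le\frac4{52}\sum_{j\in P}\omega(2^j)\min\{1,|J|2^{-j}\}\le\omega(|J|).
\]
Thus every realization is $\omega$-accurate.

\subsection{Bounding the Regret from Below}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
The estimates seen before round $k$ depend only on $\varepsilon_1,\dots,\varepsilon_{k-1}$. In contrast, $\zeta_k$ is an odd function of $\varepsilon_k$ and later signs. Hence $\E\ip{\pi_k,\ell_k}=\frac12$ for every learner. By \eqref{eq:blockerr}, the best action has total loss $K/2-\sum_I|W_I|$, where $I$ ranges over the segments. Let $U_j$ have the law of $2^{-j/2}W_I$ for a block of level $j$. Then
\[
\E[\Reg]=r2^{n/2}\,\E|U_n|\ge\sqrt{Kr/2}\ \E|U_n|.
\]

Put $\kappa_j=2^{j/2}\Delta_j$. By \eqref{eq:W}, $U_{j+1}$ has the law of $(U_j+V_j)/\sqrt2$, where $U_j$ and $V_j$ are independent and symmetric, and $|V_j|$ has the law of $|U_j|+\kappa_j$.

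We claim that $\E U_j^4\le3(\E U_j^2)^2$ for all $j$. This holds for $j=0$. By Lemma~\ref{lem:kurt}, it passes from $U_j$ to $V_j$. It then passes to $U_{j+1}$, because
\[
\E(U_j+V_j)^4=\E U_j^4+6\,\E U_j^2\,\E V_j^2+\E V_j^4\le3(\E U_j^2+\E V_j^2)^2.
\]
Let $\rho_j=(\E U_j^2)^{1/2}$. Lemma~\ref{lem:kurt} now gives $\E|U_j|\ge\rho_j/\sqrt3$, and so
\[
\rho_{j+1}^2=\rho_j^2+\kappa_j\E|U_j|+\frac{\kappa_j^2}2\ge\Big(\rho_j+\frac{\kappa_j}{2\sqrt3}\Big)^2.
\]
We have $\rho_0=1/4$, and $\kappa_j=\sigma_j/52$ for $j\in P$. Together with Lemma~\ref{lem:peaks}, this yields
\[
\E|U_n|\ge\frac1{4\sqrt3}+\frac16\sum_{j<n}\kappa_j\ge\frac1{4\sqrt3}+\frac1{3744}\sum_{j<n}\sigma_j.
\]
Finally, $\sigma_n\le\sqrt2\,\sigma_{n-1}$ if $n\ge1$, and $\sigma_0\le1$. Including $\sigma_n$ in the sum therefore changes only the constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Let $\nu$ be the joint law of the loss sequence and the error vectors constructed above. Each error vector is odd in $\varepsilon$, so it has mean zero. Let $\nu_0$ be the product of the marginal law of the loss sequence and the marginal laws of the individual error vectors. Both laws have finite support, $\nu\ll\nu_0$, and $\nu_0$ is supported on $\omega$-accurate instances.

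Give each of $S$ states an independent instance from $\nu_0$. Let $h_s$ be the value of $d\nu/d\nu_0$ at state $s$, and let $\bar h=\frac1S\sum_sh_s$. After reweighting by $h_s$, state $s$ has law $\nu$. The other states remain independent of it, so they act as the learner's internal randomness. Hence $\E[h_s\Reg(s)]\ge cR$. Averaging over $s$ and using $|\Reg(s)|\le K$,
\[
cR\le\E\big[\bar h\max_s\Reg(s)\big]\le\E\big[\max_s\Reg(s)\big]+K\,\E|\bar h-1|.
\]
The last term does not depend on the learner, and it tends to zero as $S\to\infty$.
\end{proof}

\section{Proof of the Simultaneous Guarantee (Theorem~\ref{thm:states})}\label{app:ls}

Let $\mathcal G\subseteq\mF$ be the net. Write $\|\cdot\|$ for the $L^2(\mu)$ norm, and $\|f\|_Z^2=\sum_{x\in Z}f(x)^2$. By convexity, $Q_I=|I|^{-1}\sum_{k\in I}Q_k$ belongs to $\mF$. Note that $\beta>2$.

\subsection{The Good Event}

Fix $I$ and $f,g\in\mathcal G$. Let $X_k=(f(x_k)-Y_k)^2-(g(x_k)-Y_k)^2\in[-1,1]$, and let $\E_k$ condition on the past and on $Q_k$. Then $\E_kX_k=\E_\mu[(f-g)(f+g-2Q_k)]$ is affine in $Q_k$. Consequently,
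\[
\sum_{k\in I}\E_kX_k=|I|\big(\|f-Q_I\|^2-\|g-Q_I\|^2\big),\qquad\E_kX_k^2\le4\|f-g\|^2.
\]
Take $\alpha=1/16$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the running product of $\exp(\alpha\E_kX_k-\alpha X_k-\alpha^2\E_kX_k^2)$ is a supermartingale. So, with probability at least $1-e^{-\beta}$,
\begin{equation}\label{eq:ev1}
|I|\big(\|f-Q_I\|^2-\|g-Q_I\|^2\big)\le\sum_{k\in I}X_k+\frac{|I|}4\|f-g\|^2+16\beta.
\end{equation}
Similarly, $e^x\le1+2x$ on $[0,1]$ shows that, with probability at least $1-e^{-\beta}$,
\begin{equation}\label{eq:ev2}
\|f-g\|_Z^2\le2K\|f-g\|^2+\beta.
\end{equation}
There are at most $2K^2N^2$ such events, so all of them hold with probability at least $1-\delta$. The rest of the proof is deterministic.

\subsection{Least Squares Is Accurate on Every Interval}

Choose $f,g\in\mathcal G$ within $1/K$ of $\hat f_I$ and $Q_I$, respectively. The optimality of $\hat f_I$ gives $\sum_{k\in I}X_k\le2|I|/K\le2$. Inserting $\|f-g\|^2\le2\|f-Q_I\|^2+2\|g-Q_I\|^2$ into \eqref{eq:ev1} gives
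\[
|I|\,\|f-Q_I\|^2\le32\beta+4+3/K.
\]
It follows that $|I|\,\|f-g\|^2\le64\beta+12\le70\beta$. By \eqref{eq:ev2},
\[
1+\|\hat f_I-Q_I\|_Z^2\le1+2\|f-g\|_Z^2+\frac8K\le\frac{280\beta K}{|I|}+2\beta+5\le\frac{17^2\beta K}{|I|}.
\]
The definition of $D$ now shows that, for every $x$,
\[
\Big||I|\hat f_I(x)-\sum_{k\in I}Q_k(x)\Big|\le17\sqrt{\beta K}\,D(x)\sqrt{|I|}\le\sigma(x)\sqrt{|I|}.
\]
Hence Theorem~\ref{thm:cert} applies at every state.

\subsection{Specializing to Linear Functions}

The usual volume bound allows $N\le(1+2\sqrt dK)^d$, so $\beta=O(d\log(dK/\delta))$. If $v$ is the difference of two parameter vectors, then $\|v\|_2^2\le4d$. Therefore $1+\sum_{x\in Z}(\phi(x)^\top v)^2\ge Kv^\top\hat\Sigma v$. By Cauchy--Schwarz, $KD(x)^2\le\|\phi(x)\|_{\hat\Sigma^{-1}}^2$, so the stated $\sigma$ is admissible.

Put $B(s)=\E_{a\sim\bar\pi(\cdot\mid s)}\|\phi(s,a)\|^2_{\hat\Sigma^{-1}}$. With the stated $\eta$, inequality \eqref{eq:cert} becomes
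\[
\Reg(s)=O\Big(\log K\sqrt{K\log A}\,\sqrt{\beta/d}\,\big(d+B(s)\big)+\sqrt{\beta KB(s)}\Big)=\Otil\big(\sqrt K\,(d+B(s))\big).
\]
Multiplying by $H/K$ gives \eqref{eq:gap}. \qed

\section{Proof of the Worst-State Lower Bound (Theorem~\ref{thm:ew})}

\subsection{Small Learning Rates}

Let $\eta<K^{-2/3}$. Take $d=1$, one state, two actions with features $\pm1$, and $\theta_k=1$. Let $\mu$ be the point mass at the first action, and let $Y_k=1$. The estimator is then exact, and
\[
\Reg=\sum_{k=1}^K\frac{2}{1+e^{2\eta(k-1)}}\ge\frac{2\lfloor K^{2/3}\rfloor}{1+e^2}.
\]

\subsection{Large Learning Rates}

Let $\eta\ge K^{-2/3}$, and set
\[
d=1+\lceil16\log K\rceil,\qquad M=\Big\lceil\max\Big\{\frac{24\log K}\eta,\ 80d^{3/2}\sqrt{K\log K}\Big\}\Big\rceil,\qquad A=\Big\lfloor\frac K{2M}\Big\rfloor.
\]
For large $K$, we have $A\ge K/(4M)\ge K^{1/3}/(100\log K)\ge200d$.

\paragraph{States and data.}
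Choose unit vectors $v_1,\dots,v_A\in\R^{d-1}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. For each $s\in\{\pm1\}^A$, create a state with $\phi(s,a)=(v_a,s_a)$.

Add $d$ further states, where every action at the $i$-th state has the $i$-th basis vector as its feature. Let $\mu$ be uniform on these $d$ states and their actions. Independently in each round, draw $x_k\sim\mu$ and $Y_k\in\{\pm1\}$ with mean $\phi(x_k)^\top\theta_k$. Then $\Sigma=\mathrm{Id}/d$ and $\|\hat\theta_k\|_2=d$.

\paragraph{Losses.}
Put $v_0=0$. For $a=1,\dots,A$ in turn, use $\theta_k=(\frac12(v_{a-1}-v_a),0)$ for $M$ rounds. Follow these with an interval $J_a$ of $M$ rounds in which $\theta_k=0$. Any remaining rounds also have $\theta_k=0$. During $J_a$, the cumulative parameter is $(-\frac M2v_a,0)$. So at every $s\in\{\pm1\}^A$, action $a$ leads all other actions by at least $M/4$.

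\paragraph{The learner follows the leader.}
The errors $\xi_k=\hat\theta_k-\theta_k$ are independent and have mean zero. Let $\Xi_k=\sum_{k'\le k}\xi_{k'}$. Apply Hoeffding's inequality to each coordinate and each $k$. With probability at least $1-2K^{-3}$,
\[
\max_k\|\Xi_k\|_2\le d^{3/2}\sqrt{10K\log K}\le M/24.
\]
On this event, the estimated lead during $J_a$ is at least $M/4-2\sqrt2M/24\ge M/8$. Thus
\begin{equation}\label{eq:lock}
1-\pi_k(a\mid s)\le Ae^{-\eta M/8}\le K^{-2}\qquad\text{for all }k\in J_a\text{ and }s\in\{\pm1\}^A.
\end{equation}

\paragraph{Choosing the bad state.}
Let $\psi_k(s)=\E_{a\sim\pi_k(\cdot\mid s)}\phi(s,a)$. By Jensen's inequality and telescoping,
\[
\sum_k\ip{\psi_k(s),\hat\theta_k}\ge-\frac1\eta\log\Big(\frac1A\sum_ae^{-\eta\phi(s,a)^\top\sum_k\hat\theta_k}\Big)\ge\min_a\phi(s,a)^\top\sum_k\hat\theta_k.
\]
Therefore
\begin{equation}\label{eq:regnoise}
\Reg(s)\ge-\sum_k\ip{\psi_k(s),\xi_k}-\sqrt2\,\|\Xi_K\|_2.
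\end{equation}
Let $G_a$ be the last coordinate of $\sum_{k\in J_a}\xi_k$. Define $s^*_a=-1$ if $G_a\ge0$, and $s^*_a=1$ otherwise.

If $k$ lies in none of the intervals $J_a$, then $\xi_k$ is independent of the pair consisting of $s^*$ and the earlier rounds. Such a round has $\E\ip{\psi_k(s^*),\xi_k}=0$. For $k\in J_a$, we replace $\psi_k(s^*)$ by $\phi(s^*,a)$. By \eqref{eq:lock}, this changes the expected sum by at most $2\sqrt2\,dK(K^{-2}+2K^{-3})\le1$. The terms involving $v_a$ have mean zero, and $\E\|\Xi_K\|_2\le d\sqrt K$. So \eqref{eq:regnoise} gives
\[
\E[\Reg(s^*)]\ge\sum_{a=1}^A\E|G_a|-\sqrt2\,d\sqrt K-1.
\]

Each $G_a$ is a sum of $M$ independent symmetric variables with second moment $d$ and fourth moment $d^3$. Hence $\E G_a^2=Md$, and $\E G_a^4\le4M^2d^2$ because $M\ge d$. Lemma~\ref{lem:kurt} gives $\E|G_a|\ge\sqrt{Md}/2$. Using $AM\ge K/4$ and $A\ge200d$,
\[
\E[\Reg(s^*)]\ge\tfrac14\sqrt{dKA}-\sqrt2\,d\sqrt K-1\ge\tfrac18\sqrt{dKA}.
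\]
The three claims follow because $dA=\Omega(K^{1/3})$, $S=2^A+d$, and $A=\widetilde\Omega(\sqrt K)$ when $\eta\ge K^{-1/2}$. \qed

\section{Auxiliary Lemmas}

Both lemmas are standard.

\begin{lemma}\label{lem:hell}
For $p,q\in\triangle([A])$, $v\in\R^A$ and $\alpha>0$,
\[
|\ip{p-q,v}|\le\frac{\KL(p\|q)}\alpha+\frac\alpha2\ip{p+q,v^2}.
\]
\end{lemma}
\begin{proof}
In each coordinate, $|p-q|\,|v|\le(\sqrt p-\sqrt q)^2/\alpha+\frac\alpha4(\sqrt p+\sqrt q)^2v^2$, and $(\sqrt p+\sqrt q)^2\le2(p+q)$. By Jensen's inequality, $\KL(p\|q)\ge-2\log\sum_a\sqrt{p(a)q(a)}\ge\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$.
\end{proof}

\begin{lemma}\label{lem:kurt}
Let $X\ge0$ be bounded and not almost surely zero. Then $\E X\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}$. Moreover, $\E(X+\kappa)^4/(\E(X+\kappa)^2)^2$ is nonincreasing in $\kappa\ge0$.
\end{lemma}
\begin{proof}
The first claim is H\"older's inequality $\E X^2\le(\E X)^{2/3}(\E X^4)^{1/3}$. For the second, let $m_i=\E(X+\kappa)^i$. The logarithmic derivative of the ratio is $4(m_3/m_4-m_1/m_2)$. This is nonpositive, because Cauchy--Schwarz makes $m_{i+1}/m_i$ nondecreasing in $i$.
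\end{proof}

\end{document}
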